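# The Lawson-Hanson Algorithm up to the Donoho-Tanner Transition: Linear Iteration Bounds and Sparse Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lawson-Hanson algorithm for nonnegative least squares can take exponentially many iterations. We prove that, for columns of norm at most one, it takes at most $16s/\gamma^2$, where $s$ is the number of nonzeros of the solution and $\gamma$ is a singular value restricted to feasible directions. For vectors of arbitrary sign we combine the algorithm with a multiplier update. The resulting method recovers an $s$-sparse vector exactly in $O(s)$ pivots under the standard stability inequality for $\ell_1$-minimization, and it tolerates noise. Neither bound depends on the magnitudes of the entries. For Gaussian matrices, both hold at any fixed relative distance above the Donoho-Tanner number of measurements. Inserting $k$ columns at a time reduces the count to $O(s/k)$, down to $O(\log s)$ when the entries have comparable sizes.

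AMS: 65F20, 65K05, 90C20, 94A12

## 1 Introduction

NonNegative Least Squares (NNLS) is a common tool for finding sparse solutions of underdetermined systems, because the sign constraint alone can single out a sparse vector [9, 24]. For vectors of arbitrary sign the same role is played by $\ell_1$-minimization. When the matrix is Gaussian, the number of measurements needed by either convex problem is given by the Donoho-Tanner phase transition [1, 8, 9]. These results describe the minimizer. They do not say how many steps an exact solver needs to reach it.

The standard NNLS solver is the active set method of Lawson and Hanson (LH) [16]. Foucart and Koslicki [11] noted its resemblance to Orthogonal Matching Pursuit (OMP) and called for a study of its potential in sparse recovery. Dessole, Dell'Orto and Marcuzzi [6] developed a block version based on deviation maximization (LHDM). In their experiments it is several times faster than LH and competitive with dedicated $\ell_1$ solvers, but their bound for $n$ columns is $2^n$ iterations.

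Disser and Mosis [7] have since shown that LH is exponential in the worst case. Fujishige, Kitahara and Végh [13] obtained the bound $O(n^2m^2\kappa^2\|A\|^2\log(n+\kappa))$ for an $m\times n$ matrix $A$, where $\kappa$ is a circuit imbalance measure. This measure bounds the entries of the inverse of every basis, so by [21] it is exponentially large for Gaussian matrices with $n\ge 2m$.

Bounds of order $s$ are known for greedy methods under stronger hypotheses. Nonnegative versions of OMP finish in $s$ steps if the coherence is below $1/(2s-1)$ [19]. OMP [27], CoSaMP [18] and hard thresholding pursuit [3] finish in $O(s)$ steps under restricted isometry conditions, which require considerably more measurements than $\ell_1$-minimization does.

Methods that solve the $\ell_1$ problem have different guarantees. Restarted first order schemes converge linearly [23], so the time they need to resolve the smallest entry grows with the dynamic range. Bregman iteration and related exact methods terminate finitely [4, 15, 26]. Donoho and Tsaig [10] observed that the homotopy method takes few steps on sparse problems, although it is exponential in the worst case [17]. We know of no earlier $O(s)$ bound for a greedy or pivoting method that holds up to the transition.

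In this work we show that an active set method can have both the iteration count of OMP and the recovery region of $\ell_1$-minimization. For nonnegative vectors this is true of LH and LHDM as they stand. For signed vectors, running LH on $(A\ \ {-A})$ as in [6] is not enough, and we add a multiplier update. We also prove a speedup proportional to the block size, once the column selection and discarding of LHDM are replaced by a line search on the $k$ best columns. All results assume exact arithmetic and allow any rule for breaking ties.

Section 2 bounds the number of iterations for NNLS. Section 3 presents and analyzes the method for signed vectors. Section 4 applies both results to Gaussian matrices, Section 5 gives examples showing the limits of the bounds, and Section 6 concludes.

## 2 Iteration bounds for nonnegative least squares

Let $A=(a_1\ \dots\ a_n)$ be a real $m\times n$ matrix, and consider
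$$\min\ \phi(x)=\|Ax-b\|^2\quad\text{s.t. } x\ge0. \tag{1}$$
We write $\|\cdot\|$ for the Euclidean and spectral norms, $v_+$ for the positive part of $v$, and $\mathbf 1$ for the vector of ones. For a block size $k\geq1$ we set
$$\|v\|_{(k)}=\max_{|J|\le k}\|v_J\|,\qquad \beta_k=\max_{|J|\le k}\|A_J\|^2 .$$

Section 3 needs a linear term in the objective, so we describe the inner loop of LH for
$$q(x)=\|Bx-c\|^2+2\mu\mathbf 1^Tx,\qquad \mu\ge0 .$$
The *dual vector* is $w(x)=B^T(c-Bx)-\mu\mathbf 1$, and
$$q(x+z)=q(x)-2w(x)^Tz+\|Bz\|^2. \tag{2}$$
A point $x\ge0$ with support $P$ is *stable* if $B_P$ has independent columns and $w(x)_P=0$. A stable point is optimal if and only if $w(x)\le0$.

**Algorithm 1.** Inner$(q,x)$

1. Set $P=\operatorname{supp}x$.
2. If the columns of $B_P$ are dependent, choose $z\ne0$ supported on $P$ with $Bz=0$ and $\mathbf 1^Tz\le0$. Move $x$ along $z$ until a positive component vanishes, and go to 1.
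3. Compute the unconstrained minimizer $u$ of $q$ among vectors supported on $P$. If $u_P>0$, return $u$.
4. Move $x$ toward $u$ until a positive component vanishes, and go to 1.

The vector $z$ has a negative entry, so step 2 is well defined. Each repetition removes an index and does not increase $q$. The output is stable, and its support is contained in that of the input.

### 2.1 One iteration of LH and LHDM

Both algorithms start at $x=0$ and work with $q=\phi$. Let $x$ be stable, with support $P$ and dual vector $w$, and suppose that $w_{\max}=\max_iw_i>0$. An outer iteration chooses a nonempty set $J$ such that

- $w_j\ge\tau w_{\max}$ for all $j\in J$;
- $A_{P\cup J}$ has independent columns;
- the least squares solution $u$ on $P\cup J$ satisfies $u_J>0$.

It then moves along the segment from $x$ to $u$ as far as feasibility allows, and calls Inner.

In LH, $J$ consists of one maximizer of $w$ and $\tau=1$. The other two properties are then automatic [16, Chapter 23]. In LHDM, $\tau\in(0,1]$ is the parameter $\tau_1$ of [6]. Deviation maximization selects independent columns, and columns are discarded from the end of the list until $u_J>0$. We use only the three properties above.

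The first step can be arbitrarily short. Nevertheless, the whole iteration gains as much as an exact coordinate step.

**Lemma 1.** *Each outer iteration decreases $\phi$ by at least $\tau^2w_{\max}^2/\beta_1$.*

*Proof.* Let $x^0=x,x^1,\dots,x^L$ be the points visited. Put $Q_0=P\cup J$ and $Q_l=\operatorname{supp}x^l$ for $l\ge1$. Then $Q_{l+1}\subseteq Q_l$ and $x^{l+1}=x^l+\alpha_lp^l$, where $x^l+p^l$ is the least squares solution on $Q_l$. We have $0<\alpha_l\le1$ and $\alpha_{L-1}=1$. For $l=0$, positivity follows from $x_P>0$ and $u_J>0$.

The dual vector is affine in $x$, and at $x^l+p^l$ it vanishes on $Q_l$. By induction,
$$A_{Q_l}^TAp^l=w(x^l)_{Q_l}=\lambda_lw_{Q_l},\qquad \lambda_0=1,\quad\lambda_{l+1}=(1-\alpha_l)\lambda_l .$$
In particular $\lambda_L=0$.

Every $Q_l$ meets $J$. Indeed, $\phi(x^l)<\phi(x)$ for $l\ge1$, whereas $x$ minimizes $\phi$ among vectors supported on $P$. Taking $j\in Q_l\cap J$ gives $\sqrt{\beta_1}\|Ap^l\|\ge a_j^TAp^l\ge\lambda_l\tau w_{\max}$. Hence
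$$\phi(x^l)-\phi(x^{l+1})=\big(1-(1-\alpha_l)^2\big)\|Ap^l\|^2\ge(\lambda_l^2-\lambda_{l+1}^2)\,\tau^2w_{\max}^2/\beta_1 .$$
Summing over $l$ proves the claim. ∎

### 2.2 A block step with line search

Lemma 1 does not improve as $J$ grows, and Section 5 shows that LHDM need not benefit from a larger block size. We therefore also consider the following step. Performing a first order update before the inner loop is the principle of the framework in [13].

**Algorithm 2.** Block$(q,x,k)$

1. Obtain $p$ from $w(x)_+$ by keeping its $k$ largest entries and setting the others to zero.
2. Return Inner$(q,\ x+\alpha p)$, where $\alpha=\|p\|^2/\|Bp\|^2$.

The step is used only when $p\ne0$. Then $Bp\ne0$, since $q$ is bounded below on the orthant. By (2), the step decreases $q$ by at least
$$\|p\|^4/\|Bp\|^2\ \ge\ \|w(x)_+\|_{(k)}^2\,/\,\|B_{\operatorname{supp}p}\|^2. \tag{3}$$
The *block method* for (1) starts at $0$ and repeats Block$(\phi,x,k)$ until $w(x)\le0$.

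### 2.3 The missing coefficients

Fix a nonzero vector $x^\star$ with support $S$ of size $s$. As in Zhang's analysis of OMP [27], we compare the residual with the entries of $x^\star$ that are missing from the current support. In an active set method an index can leave and return many times, so we need estimates that hold for every subset of $S$.

For $M\subseteq S$ put
$$\nu(M)=\max\Big\{\sum_{i\in M}v_i|x_i^\star|:\ \|v\|_{(k)}\le1\Big\}.$$
This is the $k$-support norm [2] of $x_M^\star$. We also define
$$\Lambda=\min\sum_T\Big(2+\ln\frac{\|x^\star_T\|^2}{\min_{i\in T}|x_i^\star|^2}\Big),$$
where the minimum is over all partitions of $S$ into groups $T$. Like the profile of [18], $\Lambda$ measures how many scales are present in $x^\star$. Using singletons, or a single group, gives
$$2\le\Lambda\le\min\{2s,\ 2+\ln(s\omega^2)\},\qquad \omega=\max_{i,j\in S}|x_i^\star/x_j^\star| .$$
Finally, set
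$$H_1=4s,\qquad H_k=4s/k+\Lambda\quad(k\ge2).$$

**Lemma 2.** *There is a nonincreasing function $h\ge0$ on $(0,\infty)$ with $\int_0^\infty h\le H_k$ such that*
$$\nu(M)^2\le u^2h(u)\quad\text{whenever } M\subseteq S \text{ and } \|x_M^\star\|^2\le u .$$
*In particular, $\nu(M)\le\sqrt{H_k}\,\|x_M^\star\|$.*

*Proof.* Label the magnitudes of the nonzero entries as $\xi_1\le\dots\le\xi_s$. Place consecutive intervals $I_1,\dots,I_s$ of lengths $\xi_1^2,\dots,\xi_s^2$ on the half-line, starting at $0$. Let $g=1/\xi_i$ on $I_i$, and $g=0$ afterwards. Then $g$ is nonincreasing and $\int g^2=s$. If $\|x_M^\star\|^2\le u$, then
$$\|x_M^\star\|_1=\sum_{i\in M}\int_{I_i}g\le\int_0^ug .$$
The function $h_1(u)=(u^{-1}\int_0^ug)^2$ is nonincreasing, and Hardy's inequality gives $\int h_1\le4\int g^2=4s$. For $k=1$ we have $\nu(M)=\|x^\star_M\|_1$, so $h=h_1$ works.

For general $k$, the weights $\pi_i=\xi_i/(\xi_i+\|x_M^\star\|_1/k)$, $i\in M$, lie in $[0,1]$ and have sum at most $k$. Thus $\sum\pi_iv_i^2\le\|v\|_{(k)}^2$, and the Cauchy-Schwarz inequality gives
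$$\nu(M)^2\le\sum_{i\in M}\xi_i^2/\pi_i=\|x_M^\star\|^2+\|x_M^\star\|_1^2/k .$$
For each group $T$ of an optimal partition, put $a=\min_{i\in T}\xi_i^2$, $W=\|x_T^\star\|^2$ and
$$h_T(u)=\min\{1/a,\ 1/u,\ W/u^2\}.$$
The quantity $\|x^\star_{M\cap T}\|^2$ is zero if $u<a$, and at most $\min\{u,W\}$ otherwise. It is therefore at most $u^2h_T(u)$. Since $\int h_T=2+\ln(W/a)$, we can take $h=h_1/k+\sum_Th_T$.

The last assertion follows from $uh(u)\le\int_0^uh$. ∎

Section 3 uses the following discrete form of this estimate.

**Lemma 3.** *Let $t_1,\dots,t_L>0$ satisfy $t_{j+1}\ge2t_j$, and let $M_1,\dots,M_L\subseteq S$ be arbitrary. For all $\theta,\kappa>0$,*
$$2\theta\sum_jt_j\nu(M_j)\le\kappa\sum_jt_j^2\|x^\star_{M_j}\|^2+16\,\theta^2H_k/\kappa .$$

*Proof.* Empty sets contribute nothing. For $U\in\{2^l:l\in\mathbb Z\}$, consider the indices with $U/2<\|x^\star_{M_j}\|^2\le U$. For these, Lemma 2 gives $h(U)>0$ and
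$$2\theta t_j\nu(M_j)-\kappa t_j^2\|x^\star_{M_j}\|^2\le\frac{2\theta^2Uh(U)}{\kappa}(2\sigma_j-\sigma_j^2),\qquad\sigma_j=\frac{\kappa t_j}{2\theta\sqrt{h(U)}} .$$
Only values $\sigma_j<2$ give positive terms. In decreasing order they are smaller than $2,1,\frac12,\dots$. Since $2\sigma-\sigma^2\le\min\{1,2\sigma\}$, the factors $2\sigma_j-\sigma_j^2$ sum to at most $4$. These indices thus contribute at most
$$8\theta^2Uh(U)/\kappa\le(16\theta^2/\kappa)\int_{U/2}^Uh .$$
Summing over $U$ completes the proof. ∎

### 2.4 Termination in a linear number of iterations

Let $x^\star\neq0$ now be a solution of (1), and define
$$\gamma=\inf\{\|Az\|:\ z_{S^c}\ge0,\ \|z_S\|=1\}.$$
If $x^\star$ is the unique solution, then $\gamma>0$. Indeed, the kernel of $A$ then contains no nonzero feasible direction, and compactness applies.

**Theorem 1.** *Suppose that $\gamma>0$. Put $\chi=1$ if $Ax^\star=b$, and $\chi=4$ otherwise.*

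1. *LH and LHDM solve (1) in at most $4\chi\beta_1s/(\tau\gamma)^2$ outer iterations.*
2. *The block method solves (1) in at most $\chi\beta_kH_k/\gamma^2$ steps.*

*Proof.* Let $x$ be a stable point that is not optimal. Put $w=w(x)$, $z=x-x^\star$, $M=S\setminus\operatorname{supp}x$ and $f=\phi(x)-\phi(x^\star)>0$. Optimality of $x^\star$ and (2) give
$$f\ge\|Az\|^2\ge\gamma^2\|z_S\|^2\ge\gamma^2\|x_M^\star\|^2 .$$
This holds however many wrong columns the support contains, because their coefficients are nonnegative.

Expanding instead at $x$ and using $w^Tx=0$, we obtain $2w^Tx^\star=f+\|Az\|^2$. If $Ax^\star=b$, then $\|Az\|^2=f$. In both cases
$$f/\sqrt\chi\le w^Tx^\star=w_M^Tx_M^\star\le\|w_+\|_{(k)}\,\nu(M).$$
Lemma 2 with $u=f/\gamma^2$ now yields $\|w_+\|_{(k)}^2\,h(u)\ge\gamma^4/\chi$.

Let $u'\geq0$ be the value of $u$ at the next iterate. Apply Lemma 1 with $k=1$ in the first case, and (3) with $\tau=1$ in the second. Either gives $\gamma^2(u-u')\ge\tau^2\|w_+\|_{(k)}^2/\beta_k$. Since $h$ is nonincreasing,
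$$\int_{u'}^uh\ge(u-u')h(u)\ge\frac{\tau^2\gamma^2}{\chi\beta_k}.$$
The intervals $(u',u)$ of different iterations are disjoint, and $\int_0^\infty h\le H_k$. ∎

Deletions cannot outnumber insertions, so the theorem also bounds the work of the inner loops. If $A$ has full column rank, then $\gamma\ge\sigma_{\min}(A)$. Hence LH takes at most $16\operatorname{cond}_2(A)^2s$ outer iterations for every right-hand side.

## 3 Sparse recovery with arbitrary signs

We turn to the Basis Pursuit problem
$$\min\|x\|_1\quad\text{s.t. } Ax=b. \tag{4}$$
Solving NNLS with the matrix $(A\ \ {-A})$ does not solve (4) in general. For example, let
$$A=\begin{pmatrix}1&2&0\\0&2&-6/5\end{pmatrix},\qquad b=\begin{pmatrix}1\\0\end{pmatrix}.$$
The unique solution of (4) is $(1,0,0)$. LH selects the second and third columns and returns $(0,\frac12,\frac56)$.

### 3.1 The recovery condition

**Definition 1.** Let $C,D>0$. A vector $x^\star$ with $s\ge1$ nonzeros is *$(C,D)$-sharp* for $A$ if, for all $x\in\mathbb R^n$,
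$$\|x-x^\star\|\le\frac C{\sqrt s}\big(\|x\|_1-\|x^\star\|_1\big)+D\|A(x-x^\star)\|. \tag{5}$$

This is the usual inequality behind the stability of $\ell_1$-minimization; see [23] for its role in first order methods. Suppose that $A$ has the robust null space property
$$\|z_T\|\le\rho\|z_{T^c}\|_1/\sqrt s+\rho'\|Az\|\quad\text{for all } z \text{ and all } |T|\le s,$$
with $\rho<1$. Then every vector with $s$ nonzeros is sharp, with $C=(1+\rho)^2/(1-\rho)$ and $D=(3+\rho)\rho'/(1-\rho)$ [12, Theorem 4.25].

We need (5) only for the vector being recovered. Define
$$\ell(z)=\operatorname{sign}(x_S^\star)^Tz_S+\|z_{S^c}\|_1,\qquad K_\varepsilon=\{z:\ \ell(z)\le\varepsilon\sqrt s\,\|z\|\}.$$

**Lemma 4.** *If $0<\varepsilon\le1$ and $\|Az\|\ge\varepsilon\|z\|$ on $K_\varepsilon$, then $x^\star$ is $(1/\varepsilon,\,2/\varepsilon^2)$-sharp.*

*Proof.* We have $\|x^\star+z\|_1-\|x^\star\|_1\ge\ell(z)\ge-\sqrt s\|z\|$. If $z\notin K_\varepsilon$, the first term on the right of (5) suffices. If $z\in K_\varepsilon$, the right-hand side is at least $(-1/\varepsilon+2/\varepsilon)\|z\|\geq\|z\|$. ∎

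If $x^\star$ is the unique solution of (4), then $\ell>0$ on the nonzero vectors of $\ker A$. By compactness, Lemma 4 applies for some $\varepsilon$. Thus every unique nonzero solution is sharp for some constants.

### 3.2 The Lawson-Hanson algorithm with multipliers

Put $B=(A\ \ {-A})$. For $x=(x^+,x^-)\in\mathbb R^{2n}$ write $\hat x=x^+-x^-$, so that $Bx=A\hat x$. The algorithm takes a block size $k$, a bound $\beta\ge\beta_k$, a tolerance $\theta>0$ and a noise level $\eta\ge0$. For unit columns and $k=1$ one can take $\beta=1$. We abbreviate $\theta_0=\theta/\sqrt{2\beta}$.

**Algorithm 3.** LHM$(A,b,k,\beta,\theta,\eta)$

1. Set $x=0\in\mathbb R^{2n}$, $y=0\in\mathbb R^m$ and $t=0$.
2. Set $x\leftarrow$ Inner$(\|B\cdot{}-b\|^2,\ x)$ and $\rho=\|b-Bx\|$.
3. If $\rho\le40\eta$, return $\hat x$.
4. Set $t\leftarrow\max\{2t,\ \theta_0/\rho\}$, and define $q(v)=\|Bv-b-y/t\|^2+(2/t)\mathbf 1^Tv$.
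5. While $\big\|\big(B^T(y+t(b-Bx))-\mathbf 1\big)_+\big\|_{(k)}>\theta$, set $x\leftarrow$ Block$(q,x,k)$.
6. Set $y\leftarrow y+t(b-Bx)$, and go to 2.

Step 6 is the update of the method of multipliers [22], known in this setting as Bregman iteration [26]. The second term in step 4 skips scales at which nothing happens, much as "kicking" does in [20]. The tolerance $\theta$ is never decreased, so the subproblems are solved only roughly. Exactness comes from step 2.

We call one execution of steps 2–6 a *stage*. Let $N$ be the total number of block steps, where a stage with no block step is counted as one.

**Theorem 2.** *Let $x^\star$ be $(C,D)$-sharp, and let $b=Ax^\star+e$ with $\|e\|\le\eta$. If*
$$\theta\le\frac1{64C}\sqrt{\frac s{H_k}}, \tag{6}$$
*then Algorithm 3 terminates with*
$$N\le\frac{136\,\beta D^2s}{C^2\theta^2},\qquad\|\hat x-x^\star\|\le164D\eta .$$
*In particular, it returns $x^\star$ when $\eta=0$. If $k\Lambda\le2s$, which always holds for $k=1$, then $\theta=\sqrt k/(160C)$ satisfies (6) and gives $N=O(\beta D^2s/k)$ with an absolute constant.*

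With exact subproblems, the distance from $y$ to a dual solution would never increase [22]. With a fixed tolerance it can increase, but in the absence of noise only on account of missing coefficients. Lemma 3 bounds the total increase, and the same distance then bounds the number of block steps.

*Proof.* Put $R=D\sqrt s/C$. Condition (6) reads
$$D^2\theta^2H_k\le R^2/4096. \tag{7}$$
Applying (5) to $x^\star$ with one nonzero entry removed gives $D\sqrt\beta\ge1$. Together with (7), this gives $\theta_0\le R$.

By (5), $x^\star$ minimizes the convex function $\|x\|_1+R\|A(x-x^\star)\|$. Its optimality condition provides $y^\star$ with
$$\|y^\star\|\le R,\qquad B^Ty^\star\le\mathbf 1,\qquad (y^\star)^TAx^\star=\|x^\star\|_1 .$$

*Step 1: an invariant.* Call a pair $(x,y)$ *admissible* if
$$x\ge0,\qquad (B^Ty)_i=1\ \text{ for } i\in\operatorname{supp}x,\qquad\|(B^Ty-\mathbf 1)_+\|_{(k)}\le\theta .$$
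The pair $(0,0)$ is admissible. Step 2 of the algorithm preserves admissibility, since it can only shrink the support.

The dual vector of $q$ is $\big(B^T(y+t(b-Bx))-\mathbf 1\big)/t$. The output of step 2 is therefore stable for $q$, as is the output of every block step. It follows that the pair is admissible again after step 6.

The entries of the dual vector belonging to $a_i$ and $-a_i$ have a negative sum, so a block never contains both. By (3), each block step decreases $t^2q\geq0$ by at least $\theta^2/\beta=2\theta_0^2$. In particular, every stage is finite.

*Step 2: an error bound.* Let $\bar x=((x^\star)_+,(-x^\star)_+)$. For an admissible pair put $M(x)=\operatorname{supp}\bar x\setminus\operatorname{supp}x$, regarded as a subset of $S$, and $z=\hat x-x^\star$. On $M(x)$ the entries of $\hat x$ are zero or have the wrong sign, so $\|x^\star_{M(x)}\|\le\|z\|$.

The support of $x$ cannot contain both copies of a column. Hence $y^TA\hat x=\mathbf 1^Tx=\|\hat x\|_1$. Moreover,
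$$y^TAx^\star-\|x^\star\|_1=(B^Ty-\mathbf 1)^T\bar x\le\theta\,\nu(M(x)). \tag{8}$$
With Lemma 2 and (6), these relations give
$$\|\hat x\|_1-\|x^\star\|_1\le y^TAz+\frac{\sqrt s}{64C}\|z\| .$$
Substituting in (5), and using $3.6\cdot\frac{64}{63}<4$, we obtain the implication
$$y^TAz\le2.6R\|Az\|\quad\Longrightarrow\quad\|x^\star_{M(x)}\|\le\|z\|\le4D\|Az\|. \tag{9}$$

*Step 3: one stage.* In stage $j$, let $\tilde x_j$ and $\rho_j$ be the results of step 2, let $t_j$ be the value from step 4, and let $(x_j,y_j)$ be the final pair. Index $0$ refers to the initial values. Put
$$r_j=b-Bx_j,\quad d_j=t_j\|r_j\|,\quad\Delta_j=\|y_j-y^\star\|,\quad G_j=b^T(y^\star-y_j),\quad M_j=M(x_j).$$
Since $\rho_j\le\|r_{j-1}\|$, step 4 gives
$$\theta_0\le t_j\rho_j\le\max\{2d_{j-1},\theta_0\}. \tag{10}$$
We have $r_j^T(y^\star-y_j)=G_j+x_j^T(\mathbf 1-B^Ty^\star)\ge G_j$. Expanding the squared norm of $y_{j-1}-y^\star=(y_j-y^\star)-t_jr_j$ thus yields
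$$\Delta_j^2+d_j^2+2t_jG_j\le\Delta_{j-1}^2. \tag{11}$$
Finally, (8) gives
$$-G_j\le\theta\,\nu(M_j)+\eta\Delta_j. \tag{12}$$

*Step 4: the multipliers stay bounded.* We prove by induction that
$$X_j^2:=\Delta_j^2+\tfrac12\sum_{i\le j}d_i^2\le2R^2. \tag{13}$$
This holds for $j=0$. Suppose that it holds for all indices below $j$, and that stage $j$ is executed.

For $1\le i\le j$ we have $\|y_{i-1}\|\le(1+\sqrt2)R$ and $d_{i-1}\le2R$. Thus $t_i\rho_i\le4R$ by (10). Since $\rho_i>40\eta$ and the $t_i$ at least double,
$$t_i\eta\le R/10,\qquad\sum_{i\le j}t_i\eta\le R/5,\qquad\sum_{i\le j}t_i^2\eta^2\le R^2/50. \tag{14}$$
For $z=\hat x_i-x^\star$ we have $r_i=e-Az$, and so
$$y_i^TAz=y_{i-1}^TAz+t_i(e-Az)^TAz\le(\|y_{i-1}\|+t_i\eta)\|Az\|\le2.6R\|Az\| .$$
By (9), $t_i\|x^\star_{M_i}\|\le4D(d_i+t_i\eta)$. Lemma 3 with $\kappa=1/(64D^2)$, together with (7) and (14), gives
$$2\theta\sum_{i\le j}t_i\nu(M_i)\le\tfrac12\sum_{i\le j}d_i^2+\frac{R^2}{100}+\frac{R^2}4 .$$
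Summing (11), and using (12) and (14), we find
$$X_j^2\le1.26R^2+0.4R\max_{i\le j}\Delta_i .$$
If $X_j>\sqrt2R$, then all these $\Delta_i$ are at most $X_j$, and the right-hand side is at most $(0.63+0.29)X_j^2$. This contradiction proves (13).

*Step 5: counting the block steps.* Let $N_j$ be the number of block steps in stage $j$. Up to an additive constant, $t_j^2q(x)$ equals
$$E(x)=t_j^2\|b-Bx\|^2+2t_j(\mathbf 1-B^Ty_{j-1})^Tx .$$
Admissibility of $(\tilde x_j,y_{j-1})$ gives $E(\tilde x_j)=t_j^2\rho_j^2$. Admissibility of $(x_j,y_j)$ gives
$$E(x_j)=d_j^2+2t_j(y_j-y_{j-1})^T(b-r_j)=-d_j^2+2t_j(G_{j-1}-G_j).$$
By Step 1 and (11),
$$2N_j\theta_0^2\le t_j^2\rho_j^2+F_j,\qquad F_j:=\Delta_{j-1}^2-\Delta_j^2-2t_jG_{j-1}.$$
If $N_j\ge1$, then (10) gives $N_j\theta_0^2\le4d_{j-1}^2+F_j$. If $N_j=0$, then $d_j=t_j\rho_j\ge\theta_0$, and hence $\theta_0^2\le2d_j^2+F_j$. In either case
$$\max\{N_j,1\}\,\theta_0^2\le4d_{j-1}^2+2d_j^2+F_j .$$

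Sum over the first $L$ stages, and put $N'=\sum_{j\le L}\max\{N_j,1\}\ge L$. By (13), $\sum d_j^2\le4R^2$ and $\Delta_j\le\sqrt2R$. With (12) and (14),
$$N'\theta_0^2\le24R^2+R^2+0.6R^2+2\theta\sum_{j\le L}t_j\nu(M_{j-1}). \tag{15}$$
Implication (9) applies to $(\tilde x_j,y_{j-1})$, because $\|y_{j-1}\|\le2.6R$. Since $M_{j-1}\subseteq M(\tilde x_j)$, it gives
$$\|x^\star_{M_{j-1}}\|^2\le16D^2(\rho_j+\eta)^2\le17D^2\rho_j^2 .$$
Apply Lemma 3 with $\kappa=1/(34D^2)$, and then (7) and (10). The last term of (15) is at most
$$\tfrac12\sum_{j\le L}t_j^2\rho_j^2+0.14R^2\le8.14R^2+\tfrac12L\theta_0^2 .$$
Therefore $N'\theta_0^2\le68R^2$, whatever the number $L$ of executed stages. The algorithm must stop, and $N\le136\beta R^2/\theta^2$, as claimed.

On termination the pair is admissible, $\|y\|\le2.6R$, and $\|A(\hat x-x^\star)\|\le41\eta$. The error bound follows from (9). The last assertion holds because $k\Lambda\le2s$ implies $H_k\le6s/k$, and $64\sqrt6<160$. ∎

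The matrix $B$ is the same in every stage, so a single QR factorization can be updated throughout, as in [6, 16]. There are at most $2N$ products with $A^T$, at most $kN$ insertions and at most $kN$ deletions. For $k=1$, $m\le n$ and bounded $\beta D^2$, the total cost is $O(smn)$, the order of $s$ steps of OMP.

## 4 Gaussian matrices

Let $g$ be a standard normal variable, and define
$$m_\pm(s,n)=\min_{\lambda\ge0}\big\{s(1+\lambda^2)+(n-s)\,\mathbb E(|g|-\lambda)_+^2\big\},$$
$$m_+(s,n)=\min_{\lambda\ge0}\big\{s(1+\lambda^2)+(n-s)\,\mathbb E(g-\lambda)_+^2\big\}.$$
These are the Donoho-Tanner thresholds for a fixed signed vector and for a fixed nonnegative vector of known sum [8, 9], in the form used in [1, 25]. Suppose that $s/n$ tends to a limit in $(0,1)$ and that $m$ stays a fixed fraction below the threshold. Then, with probability tending to one, the corresponding convex problem does not determine $x^\star$.

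Above the threshold, a linear number of pivots suffices. In the nonnegative case we record the sum of the entries by one constant row.

**Theorem 3.** *Let $A$ have independent $\mathcal N(0,1/m)$ entries. Fix $x^\star$ with $s\ge1$ nonzeros, $0<\zeta<1$, and a block size $k$ with $k\Lambda\le2s$. Each of the following holds with probability at least $1-2e^{-\zeta^2m/32}$.*

1. *Suppose that $x^\star\ge0$ and $(1-\zeta)^2m\ge m_+(s,n)$. Let $\tilde A$ be $A$ with the additional row $\mathbf 1^T/\sqrt k$, and take the data $(\tilde A,\tilde Ax^\star)$. Then LH returns $x^\star$ in at most $1088\,s/\zeta^2$ outer iterations, LHDM in at most $1088\,s/(\tau\zeta)^2$, and the block method in $O(s/(k\zeta^2))$ steps.*
2. *Suppose that $(1-\zeta)^2m\ge m_\pm(s,n)$. For every $b$ with $\|b-Ax^\star\|\le\eta$, Algorithm 3 with $\beta=16$ and $\theta=\zeta\sqrt k/640$ stops with $N=O(s/(k\zeta^4))$ and error $O(\eta/\zeta^2)$. For $\eta=0$ it returns $x^\star$.*

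*All implied constants are absolute.*

*Proof.* For a closed subset $T$ of the unit sphere, let $W(T)=\mathbb E\max_{z\in T}\mathbf g^Tz$, where $\mathbf g$ is standard normal in $\mathbb R^n$. By Gordon's inequalities [14] and Gaussian concentration, each of
$$\sqrt m\min_{z\in T}\|Az\|\ge\sqrt{m-1}-W(T)-a,\qquad\sqrt m\max_{z\in T}\|Az\|\le\sqrt m+W(T)+a$$
holds with probability at least $1-e^{-a^2/2}$, for $a\geq0$. We estimate the widths by the method of [5, 25].

Put $\varepsilon=\zeta/4$. We may assume that $m\ge1/\varepsilon$, since otherwise the stated probability is negative. Then $\sqrt{m-1}\ge(1-\varepsilon)\sqrt m$. Let $m_0$ be the relevant threshold and $\lambda$ its minimizer. Take $K=K_\varepsilon$ in case 2, and $K=K_\varepsilon\cap\{z_{S^c}\ge0\}$ in case 1.

Define $v_i=g_i-\lambda\operatorname{sign}(x_i^\star)$ on $S$. Off $S$, put $v_i=(|g_i|-\lambda)_+$ in case 2 and $v_i=(g_i-\lambda)_+$ in case 1. Then $\mathbb E\|v\|^2=m_0$ and $\lambda^2s\le m_0$. Every unit vector $z\in K$ satisfies
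$$\mathbf g^Tz\le\|v\|+\lambda\ell(z)\le\|v\|+\varepsilon\sqrt{m_0}.$$
The width of these vectors is thus at most $(1+\varepsilon)\sqrt{m_0}\le(1-3\varepsilon)\sqrt m$. Taking $a=\varepsilon\sqrt m$, we obtain
$$\|Az\|\ge\varepsilon\|z\|\quad\text{for all } z\in K, \tag{16}$$
except with probability $e^{-\zeta^2m/32}$.

In both cases, the $s$-sparse unit vectors have width
$$\mathbb E\|\mathbf g\|_{(s)}\le\lambda\sqrt s+\big(n\,\mathbb E(|g|-\lambda)_+^2\big)^{1/2}\le2\sqrt{m_0},$$
because $s\lambda^2+n\,\mathbb E(|g|-\lambda)_+^2\le2m_0$. Taking $a=\sqrt m$ gives $\beta_s\le16$, except with probability $e^{-m/2}$. Since $\Lambda\ge2$, we have $k\le s$ and so $\beta_k\le16$.

In case 2, (16) and Lemma 4 show that $x^\star$ is $(4/\zeta,\,32/\zeta^2)$-sharp, and Theorem 2 applies.

In case 1, let $z_{S^c}\ge0$, so that $\ell(z)=\mathbf 1^Tz$. Either $z\in K$, or $\mathbf 1^Tz/\sqrt k\ge\varepsilon\|z\|$. Hence $\|\tilde Az\|\ge\varepsilon\|z\|$ for all such $z$. It follows that $x^\star$ is the unique solution and that $\gamma\ge\zeta/4$. Also $\beta_1(\tilde A)\le\beta_k(\tilde A)\le17$. Theorem 1 with $\chi=1$ and $H_k\le6s/k$ gives the three bounds. ∎

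The events in this proof depend only on the support and the signs of $x^\star$. For $k=1$, the magnitudes may therefore be chosen adversarially after $A$ is drawn. If the dynamic range is polynomial in $s$, one can take $k$ of order $s/\log s$, and $O(\log s)$ block steps suffice for fixed $\zeta$.

## 5 Examples

A method that inserts at most $k$ columns per step needs at least $s/k$ steps to return $x^\star$. The dependence on $s$ and $k$ in Theorems 2 and 3 is therefore optimal. The following block diagonal examples concern the other features of the bounds.

### 5.1 The dependence on $\gamma$

In $\mathbb R^{L+1}$, take $b=\sqrt L\,e_0+e_1+\dots+e_L$, and the columns $e_1,\dots,e_L$ and $a=b/(3L)$. Form the direct sum of $s$ copies. The solution uses only the copies of $a$, and $\beta_1=1$. The $e_0$ coordinates show that $\gamma^2\ge1/(9L)$.

Until a copy of $a$ is selected, its dual entry is at most $2/3$, while every unselected $e_j$ has dual entry $1$. LH therefore takes more than $sL\ge s/(9\gamma^2)$ iterations. Thus the bound $4s/\gamma^2$ for consistent systems is optimal within a factor of $36$.

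### 5.2 The discarding loop of LHDM

Take $s/2$ copies of the matrix with columns $e_1$, $e_2$ and $(\frac12,\frac12,\frac1{\sqrt2})^T$. In copy $i$ let $x^\star=c_i(1,1,0)^T$, with distinct $c_i\in[1,2]$, and put $b=Ax^\star$. Suppose that LHDM examines candidates in order of decreasing dual entry, with a cosine threshold above $1/2$. The threshold used in [6] is $0.9$.

An untouched copy has unit columns and dual vector $c_i(1,1,1)^T$. If $J$ met two untouched copies, it would contain all three columns of the one with larger $c_i$. The third least squares coefficient would then be zero, contrary to $u_J>0$.

LHDM therefore needs at least $s/2$ iterations for every block size. The condition number is bounded and $\Lambda=O(\log s)$, so the block method needs only $O(s/k+\log s)$ steps.

### 5.3 Widely spread entries

Take $s$ copies of the $k\times k$ matrix with columns $e_1$ and $e_j+e_1/k$, $2\le j\le k$. Its condition number is at most $3$. In copy $i$ let $x^\star=b=(2k)^{-i}e_1$.

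All $k$ dual entries of an untouched copy exceed those of every later untouched copy. Each block step thus reaches at most one new copy, and at least $s$ steps are needed. Hence the term $\Lambda$ cannot be omitted from $H_k$.

## 6 Conclusions

The number of iterations of LH and LHDM is linear in the sparsity of the solution, with a factor determined by a restricted singular value at that solution. A multiplier update extends this behavior to signed vectors under the standard stability inequality for Basis Pursuit. For Gaussian matrices, both results hold up to the Donoho-Tanner transition. Block pivoting gains a factor $k$ for block sizes up to $2s/\Lambda$.

We have not optimized the constants in Theorem 2, which are large, and we have not tested Algorithm 3 in floating point arithmetic. Its tolerance requires an upper bound on $C$. It would be useful to choose this tolerance adaptively, and to determine the true growth of the iteration count as $\zeta\to0$.

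## References

1. D. Amelunxen, M. Lotz, M. B. McCoy, J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference* 3, 2014.
2. A. Argyriou, R. Foygel, N. Srebro. Sparse prediction with the $k$-support norm. *NIPS*, 2012.
3. J.-L. Bouchot, S. Foucart, P. Hitczenko. Hard thresholding pursuit algorithms: number of iterations. *Appl. Comput. Harmon. Anal.* 41, 2016.
4. M. Burger, M. Möller, M. Benning, S. Osher. An adaptive inverse scale space method for compressed sensing. *Math. Comp.* 82, 2013.
5. V. Chandrasekaran, B. Recht, P. A. Parrilo, A. S. Willsky. The convex geometry of linear inverse problems. *Found. Comput. Math.* 12, 2012.
6. M. Dessole, M. Dell'Orto, F. Marcuzzi. The Lawson-Hanson algorithm with deviation maximization: finite convergence and sparse recovery. *Numer. Linear Algebra Appl.* 30, 2023. arXiv:2108.05345.
7. Y. Disser, N. Mosis. Wolfe's minimum-norm-point method generalizes the simplex method. arXiv:2611.12680.
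8. D. L. Donoho. High-dimensional centrally symmetric polytopes with neighborliness proportional to dimension. *Discrete Comput. Geom.* 35, 2006.
9. D. L. Donoho, J. Tanner. Neighborliness of randomly projected simplices in high dimensions. *Proc. Natl. Acad. Sci. USA* 102, 2005.
10. D. L. Donoho, Y. Tsaig. Fast solution of $\ell_1$-norm minimization problems when the solution may be sparse. *IEEE Trans. Inform. Theory* 54, 2008.
11. S. Foucart, D. Koslicki. Sparse recovery by means of nonnegative least squares. *IEEE Signal Process. Lett.* 21, 2014.
12. S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.
13. S. Fujishige, T. Kitahara, L. A. Végh. An update-and-stabilize framework for the minimum-norm-point problem. arXiv:2211.02560.
14. Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* 1317, 1988.
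15. G. P. Langlois, J. Darbon. A fast algorithm based on differential inclusions for solving the lasso problem exactly without homotopy. arXiv:2507.05562.
16. C. L. Lawson, R. J. Hanson. *Solving Least Squares Problems*. Prentice-Hall, 1974; SIAM, 1995.
17. J. Mairal, B. Yu. Complexity analysis of the Lasso regularization path. *ICML*, 2012.
18. D. Needell, J. A. Tropp. CoSaMP: iterative signal recovery from incomplete and inaccurate samples. *Appl. Comput. Harmon. Anal.* 26, 2009.
19. T. T. Nguyen, C. Soussen, J. Idier, E.-H. Djermoune. $K$-step analysis of orthogonal greedy algorithms for non-negative sparse representations. *Signal Process.* 188, 2021.
20. S. Osher, Y. Mao, B. Dong, W. Yin. Fast linearized Bregman iteration for compressive sensing and sparse denoising. arXiv:1104.0262.
21. L. Rademacher, C. Shu. The smoothed complexity of Frank-Wolfe methods via conditioning of random matrices and polytopes. arXiv:2009.12685.
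22. R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Math. Oper. Res.* 1, 1976.
23. V. Roulet, N. Boumal, A. d'Aspremont. Computational complexity versus statistical performance on sparse recovery problems. arXiv:1506.03295.
24. M. Slawski, M. Hein. Non-negative least squares for high-dimensional linear models: consistency and sparse recovery without regularization. *Electron. J. Stat.* 7, 2013.
25. M. Stojnic. Various thresholds for $\ell_1$-optimization in compressed sensing. arXiv:0907.3666.
26. W. Yin, S. Osher, D. Goldfarb, J. Darbon. Bregman iterative algorithms for $\ell_1$-minimization with applications to compressed sensing. *SIAM J. Imaging Sci.* 1, 2008.
27. T. Zhang. Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Trans. Inform. Theory* 57, 2011.
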